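\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\csk}{C_{\mathrm{SK}}}

\title{Perfect Secret Keys for Complete\\ Uniform Hypergraphs without Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukherjee, Chatterjee and Sethi gave an explicit perfect secret key generation scheme that achieves capacity for the source on the complete $t$-uniform hypergraph with $m$ vertices. Their proof packs the hypergraph with stars, attains omniscience on each star, and extracts a key by linear algebra. We prove their theorem with a different scheme that needs none of these steps. At blocklength $m-1$, the key is simply the first $t-1$ bits of every hyperedge. Each remaining bit is the one-time pad of one message, and a party reads each key bit that it lacks from a single message.

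The same viewpoint shortens the proof of their rate theorem for $3$-uniform hypergraphs, at the original blocklength, and allows arbitrary $2$-factors in place of its Hamiltonian cycles.
\end{abstract}

\section{Introduction}\label{sec:intro}

In multiparty secret key generation, $m$ parties hold correlated observations and talk over a public channel. Their aim is to end up with a common random string about which a listener has learnt nothing. The two-party problem goes back to Maurer \cite{Maurer93} and to Ahlswede and Csisz\'ar \cite{AC93}. Csisz\'ar and Narayan \cite{CN04} determined the largest possible key rate, the \emph{secret key capacity}, for every $m$.

The definition of capacity tolerates vanishing error and leakage, whereas a \emph{perfect} secret key tolerates neither. When the observations are independent bits placed on the edges of a graph, Nitinawarat and Narayan \cite{NN10} reached capacity with perfect keys by packing spanning trees. For \emph{hypergraphical sources}, whose bits sit on hyperedges, the existence of such keys follows from Chan's work on finite linear sources \cite{Chan11}. The interest therefore lies in explicit combinatorial schemes.

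Mukherjee, Chatterjee and Sethi \cite[Theorem~6]{MCS26} found such a scheme for the complete $t$-uniform hypergraph $K_{m,t}$. It is related to the common randomness protocols of Han et al.\ \cite{HTKZPW}. The proof packs $t$ copies of $K_{m,t}$ with stars and shows that every party can learn all the bits of a star. A rank computation and a basis extension turn this into a key for each star, and a further lemma combines the keys. Finally, a binomial identity matches the total rate with the capacity, whose value is taken from \cite{MKS16}.

This paper makes two contributions. The first and main one is a direct proof of that theorem. The capacity is the fraction $\frac{t-1}{m-1}$ of the entropy of the source, and we take this formula literally: out of $m-1$ bits on each hyperedge, $t-1$ are declared to be key bits. This leaves $m-t$ bits, one for each party outside the hyperedge, and these turn out to be exactly the pads needed to deliver the key. The whole protocol is equation~\eqref{eq:message} below. Like the scheme of \cite{MCS26}, it is binary, linear and non-interactive. Its blocklength is $m-1$ rather than $t$. The theorem does not prescribe a blocklength, but Remark~\ref{rem:block} shows that our argument also verifies the scheme of blocklength $t$.

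Our messages borrow from coded caching \cite{MN14}. In the device-to-device scheme of Ji, Caire and Molisch \cite{JCM16}, each member of a group of $t+1$ users sends the XOR of $t$ packets, one for each of the other members. Secure versions, such as that of Zewail and Yener \cite{ZY18}, add to this XOR a pad that a server has given to the whole group. Our source has no such pads. We instead let one of the $t$ summands be the pad, and reuse the same $t-1$ key bits of a hyperedge in every group containing it. As for the choice of raw source bits as the key, it is suggested for a single star in \cite[footnote~5]{MCS26}, where secrecy is referred back to the rank argument.

The second contribution concerns $3$-uniform hypergraphs. The rate theorem \cite[Theorem~8]{MCS26} rests on a two-bit scheme for cycles, whose proof distinguishes cases according to the length of the cycle modulo $3$. We replace this by a greedy edge colouring, which works for any disjoint union of cycles.

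Section~\ref{sec:prelim} sets up the model and records two standard facts. Section~\ref{sec:tunif} proves the main theorem, Section~\ref{sec:threeunif} treats $3$-uniform hypergraphs, and Section~\ref{sec:conc} concludes. The Appendix proves the standard upper bound on capacity, so that the paper uses only elementary properties of entropy.

\section{Technical preliminaries}\label{sec:prelim}

\subsection{Multiterminal source model}

Let $\cM=\{1,\ldots,m\}$, $m\geq2$, be the set of parties. A source is a tuple $X_\cM=(X_1,\ldots,X_m)$ of finite random variables. Of $n$ independent samples of $X_\cM$, party $i$ sees the components $X_i^n$; we call $n$ the \emph{blocklength}. The parties broadcast messages, each a function of the sender's observation and of the earlier messages. The list of all messages is denoted by $F$. Party $i$ then computes a local key $K_i$ from $(X_i^n,F)$. Logarithms are to base $2$.

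\begin{definition}\label{def:key}
A rate $R$ is \emph{achievable} if, for each $\epsilon>0$ and all large $n$, there are a protocol and a random variable $K$ on a finite set $\cK$ with
\[
\Pr(K_i\neq K)\leq\epsilon\ \ (i\in\cM),\qquad I(K;F)\leq\epsilon,\qquad
H(K)\geq\log|\cK|-n\epsilon,\qquad H(K)\geq n(R-\epsilon).
\]
The supremum of the achievable rates is the \emph{secret key capacity} $\csk(X_\cM)$. We call $K$ a \emph{perfect secret key} of rate $\frac1n\log|\cK|$ if it is uniform on $\cK$, independent of $F$, and equal to every $K_i$ with probability one.
\end{definition}

The rate of a perfect secret key is achievable, since its protocol can be repeated on successive blocks. The key \emph{achieves capacity} if this rate equals $\csk(X_\cM)$.

\subsection{Hypergraphical source model}

Let $\cH=(\cM,\cE)$ be a hypergraph, with repeated hyperedges allowed. In the source on $\cH$, the hyperedges carry independent uniform bits $\xi_e$, and $X_i=(\xi_e:i\in e)$. Thus, at blocklength $n$, each hyperedge carries $n$ bits that are known to all its members. We say that $\cH$ is \emph{$t$-uniform} if $|e|=t$ for all $e\in\cE$.

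The first fact we need is the partition bound of \cite[Example~4]{CN04}, for the partition of $\cM$ into singletons.

\begin{lemma}\label{lem:upper}
The source on a $t$-uniform hypergraph $(\cM,\cE)$ satisfies $\csk(X_\cM)\leq\frac{t-1}{m-1}|\cE|$.
\end{lemma}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The second is the secrecy of the one-time pad \cite{Shannon49}.

\begin{lemma}\label{lem:pad}
Let $K$ and $P$ be disjoint lists of distinct source bits, and let $F=P\oplus g(K)$ for some function $g$. Then $K$ is uniform and independent of $F$.
\end{lemma}

\begin{IEEEproof}
The lists $K$ and $P$ are uniform and independent. Given any value of $K$, the list $F$ is a fixed translate of $P$, and so it is uniform.
\end{IEEEproof}

\section{Capacity achieving perfect keys for complete $t$-uniform hypergraphs}\label{sec:tunif}

The hyperedges of $K_{m,t}$ are all the $t$-element subsets of $\cM$. We assume $2\leq t\leq m$; for $t=1$ the capacity is zero by Lemma~\ref{lem:upper}.

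\begin{theorem}\label{thm:main}
The source on $K_{m,t}$ has an explicit perfect secret key generation scheme that achieves capacity. The scheme has blocklength $m-1$ and rate $\frac{t-1}{m-1}\binom mt$.
\end{theorem}

\begin{IEEEproof}
Take $n=m-1$. Call the first $t-1$ bits of a hyperedge $e$ its \emph{key bits} $\kappa_{e,1},\ldots,\kappa_{e,t-1}$. Call the other $m-t$ bits its \emph{pads} $\pi_{e,v}$, indexed by the parties $v\notin e$. The key $K$ is the list of all key bits. Its rate is $\frac{t-1}{m-1}\binom mt$, which is the upper bound of Lemma~\ref{lem:upper}.

For every set $S=\{v_0<v_1<\cdots<v_t\}$ of $t+1$ parties, put $e_a=S\setminus\{v_a\}$, with the index $a$ read modulo $t+1$. Each party $v_a\in S$ broadcasts
\begin{equation}\label{eq:message}
F_{S,a}=\kappa_{e_{a+1},1}\oplus\kappa_{e_{a+2},2}\oplus\cdots\oplus\kappa_{e_{a+t-1},t-1}\oplus\pi_{e_{a+t},v_{a+t}}.
\end{equation}
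This sum has one bit from each $e_c$ with $c\neq a$. All these hyperedges contain $v_a$, so $v_a$ can compute it.

\emph{Secrecy and uniformity.} Each message contains exactly one pad. Each pad $\pi_{e,v}$ occurs in exactly one message, namely the one with $S=e\cup\{v\}$ and $v_{a+t}=v$. Hence Lemma~\ref{lem:pad} applies.

\emph{Recoverability.} Suppose that party $v$ lacks the key bit $\kappa_{e,r}$, that is, $v\notin e$. Take $S=e\cup\{v\}$ and write $v=v_b$, so that $e=e_b$. One summand of $F_{S,b-r}$ is $\kappa_{e,r}$. The other summands come from hyperedges $e_c$ with $c\neq b$, all of which contain $v$. Party $v$ cancels them and obtains $\kappa_{e,r}$.
\end{IEEEproof}

To illustrate, let $m=4$ and $t=3$. Write $x_j,y_j$ for the key bits, and $p_j$ for the pad, of the hyperedge that omits party $j$. Parties $1,2,3,4$ send, respectively,
\[
x_2\oplus y_3\oplus p_4,\qquad x_3\oplus y_4\oplus p_1,\qquad
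x_4\oplus y_1\oplus p_2,\qquad x_1\oplus y_2\oplus p_3.
\]
Party $1$ knows every bit whose subscript is not $1$. It reads $x_1$ from the fourth message and $y_1$ from the third. The key has $8$ bits at blocklength $3$.

The value of the capacity of $K_{m,t}$, which is an input in \cite{MCS26}, is here a consequence of the proof. Omniscience is another consequence, since $K$ and $F$ determine the pads. There is one message per pad, so the communication rate is $\frac{m-t}{m-1}\binom mt$, the same as in \cite{MCS26}.

\begin{remark}\label{rem:block}
The same two checks verify the scheme of \cite{MCS26}, which has blocklength $t$. Index the bits of $e$ as $\xi_{e,i}$, $i\in e$, and fix a party $i'\neq i$ for each $i$. Let $\xi_{e,i}$ be a key bit if $i'\in e$, and a pad otherwise. For every set $S$ of $t+1$ parties containing $i$ and $i'$, party $i$ sends $\bigoplus_{v\in S\setminus\{i\}}\xi_{S\setminus\{v\},i}$. Only the summand with $v=i'$ is a pad, and it occurs in no other message, so Lemma~\ref{lem:pad} applies. A party $v\notin e$ reads the key bit $\xi_{e,i}$ from the message of $i$ for $S=e\cup\{v\}$. The rate is $\frac mt\binom{m-2}{t-2}=\frac{t-1}{m-1}\binom mt$.
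\end{remark}

\section{Perfect keys for $3$-uniform hypergraphs}\label{sec:threeunif}

In this section $\cH=(\cM,\cE)$ is $3$-uniform and has at least one hyperedge.

\begin{definition}
The \emph{projection} $P_{\cH,i}$ is the multigraph on $\cM\setminus\{i\}$ with one edge $e\setminus\{i\}$ for each hyperedge $e\ni i$. A \emph{$2$-factor} of a multigraph is a set of edges that covers every vertex exactly twice.
\end{definition}

A Hamiltonian cycle is a $2$-factor, so the next statement contains \cite[Proposition~7]{MCS26}. Related protocols for common randomness on $3$-uniform stars appear in \cite[Theorem~5]{HTKZPW}.

\begin{proposition}\label{prop:two}
Suppose that every hyperedge contains $i$ and that $P_{\cH,i}$ is $2$-regular. At blocklength one, a linear communication of $m-3$ bits gives a perfect secret key of $2$ bits, and lets every party recover the whole source.
\end{proposition}

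\begin{IEEEproof}
Identify the $m-1$ hyperedges with the edges of $P_{\cH,i}$. Choose two edges $f,f'$ that share a vertex, and put $K=(\xi_f,\xi_{f'})$. We colour each edge $e$ by one of the three linear forms $\ell_e(x,y)\in\{x,\,y,\,x\oplus y\}$, so that edges sharing a vertex have different colours. Start with $\ell_f=x$ and $\ell_{f'}=y$, and continue greedily. This succeeds because an edge meets at most two others.

Party $i$ knows $K$ and broadcasts $\xi_e\oplus\ell_e(K)$ for each $e\neq f,f'$. Lemma~\ref{lem:pad} gives secrecy and uniformity. Every other party learns $\ell_e(K)$ for both of its edges $e$, and any two of the three forms determine $K$. The messages then reveal the remaining bits.
\end{IEEEproof}

With Hamiltonian cycles as the $2$-factors, the following is \cite[Theorem~8]{MCS26}.

\begin{theorem}\label{thm:three}
Let $A\subseteq\cM$ meet some hyperedge. For each $i\in A$, suppose that the union of $k_i\geq1$ copies of $P_{\cH,i}$ contains $p_i$ edge-disjoint $2$-factors. Then, at blocklength $n=\max_{e\in\cE}\sum_{i\in A\cap e}k_i$, there is a perfect secret key of rate $\frac2n\sum_{i\in A}p_i$.
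\end{theorem}

\begin{IEEEproof}
From the $n$ bits of each hyperedge $e$, allot $k_i$ bits to each $i\in A\cap e$, using no bit twice. The bits allotted to $i$ correspond to the edges of the $k_i$ copies of $P_{\cH,i}$. Run the scheme of Proposition~\ref{prop:two} on each of the $2$-factors. Different runs use disjoint bits, so Lemma~\ref{lem:pad} applies to the list of all their key bits and the list of all their messages.
\end{IEEEproof}

\begin{corollary}\label{cor:cap}
In Theorem~\ref{thm:three}, suppose that the $2$-factors use all the edges of all the copies, and that $\sum_{i\in A\cap e}k_i=n$ for every $e\in\cE$. Then the key achieves capacity, and $\csk(X_\cM)=\frac{2}{m-1}|\cE|$.
\end{corollary}

\begin{IEEEproof}
All $n|\cE|$ bits are used, and each $2$-factor turns $m-1$ of them into $2$ key bits. The rate therefore meets the bound of Lemma~\ref{lem:upper}.
\end{IEEEproof}

This covers the three families in \cite[Corollaries~9--11]{MCS26}, at the same blocklengths and without any theorem on Hamiltonian decompositions.
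\begin{enumerate}
\item For $K_{m,3}$, take $A=\cM$ and identify $\cM\setminus\{i\}$ with $\mathbb Z_{m-1}$. For each $s\neq0$, the $m-1$ edges $\{u,u+s\}$, $u\in\mathbb Z_{m-1}$, form a $2$-factor. Together these partition two copies of the projection, so $n=6$. If $m$ is even, those with $1\leq s\leq\frac{m-2}{2}$ partition one copy, so $n=3$ suffices.
\item If all hyperedges contain $i$ and $P_{\cH,i}$ decomposes into Hamiltonian cycles, take $A=\{i\}$ and $k_i=n=1$.
\item In the \emph{Hollow 3D Kite}, $\cM$ is split into sets $V_1,V_2$ of sizes $2r+1$ and $2r$, and the hyperedges are the triples with exactly two vertices in $V_1$. Take $A=V_1$, $k_i=1$ and $n=2$. The projection at $i\in V_1$ is complete bipartite, and both its sides can be identified with $\mathbb Z_{2r}$. Pairing up the $2r$ perfect matchings $u\mapsto u+s$ partitions it into $2$-factors.
\end{enumerate}

\section{Conclusion}\label{sec:conc}

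For $K_{m,t}$, capacity is achieved by keeping the same fraction of every hyperedge as the key and spending the rest as one-time pads. Once the key is fixed in this way, secrecy and recoverability can be read off the messages. Equation~\eqref{eq:message} relies on completeness, since it uses all the $t$-element subsets of $e\cup\{v\}$. It would be interesting to find an equally direct rule for sparser $t$-uniform hypergraphs, such as the topologically connected ones that are the subject of a conjecture in \cite{MCS26}.

\appendix[Proof of Lemma~\ref{lem:upper}]

The argument is standard. Let $R$ be achievable, let $0<\epsilon<\frac12$, and take a protocol as in Definition~\ref{def:key}. For a random variable $W$, put
\[
T(W)=\sum_{i\in\cM}H(X_i^n\mid W)-H(X_\cM^n\mid W)\geq0.
\]
For constant $W$ this equals $n(t-1)|\cE|$. If $G$ is a function of $(X_j^n,W)$, then $I(X_j^n;G\mid W)=I(X_\cM^n;G\mid W)$, and so
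\[
T(W)-T(W,G)=\sum_{i\neq j}I(X_i^n;G\mid W)\geq0.
\]
Apply this to the messages one at a time, and then to $G=K_1$. Since $K_i$ is a function of $(X_i^n,F)$, we get
\[
n(t-1)|\cE|\geq T(F)\geq\sum_{i=2}^m I(K_i;K_1\mid F).
\]
By Fano's inequality and Definition~\ref{def:key}, each summand satisfies
\begin{align*}
I(K_i;K_1\mid F)&\geq H(K\mid F)-H(K\mid K_1)-H(K\mid K_i)\\
&\geq H(K)-\epsilon-2\bigl(1+\epsilon\log|\cK|\bigr)\\
&\geq(1-2\epsilon)\,n(R-\epsilon)-2n\epsilon^2-\epsilon-2.
\end{align*}
Dividing by $n(m-1)$, and letting $n\to\infty$ and then $\epsilon\to0$, gives $R\leq\frac{t-1}{m-1}|\cE|$.

\end{document}
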